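# The price of a unilateral constraint in boundary control of the wave equation

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The wave equation in a smooth, strictly convex domain $\Omega\subset\mathbb R^n$ of diameter $D$ is exactly controllable in $L^2\times H^{-1}$, by Dirichlet data on the whole boundary, in any time $T>D$. We ask how many more derivatives the states need if the control must be nonnegative. For a string none are needed once $T>2D$. For $n\ge2$ we show that some are always needed, however large $T$ is, even if measures are admitted as controls. The obstruction is a Riesz product carried along a billiard path. Any number greater than $1/2$ suffices for $T>D$, and this is sharp for every such $T$ when $n\equiv3\pmod 4$. In the plane it is sharp for $T<2D$, while $1/4$ suffices for $T>2D$. In the sufficient cases, with a smooth weight in time, the minimum-energy control is the positive part of an adjoint flux which is a measure.

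## 1 INTRODUCTION

Seidman [12] treated minimum-energy control with a sign constraint as a nearest point problem in a slice $\mathcal S\cap\mathcal C$. Here $\mathcal S$ is a translate of the space $\mathcal N$ of controls having no effect, and $\mathcal C$ is the positive cone of $L^2$. The characterization he sought was

$$\bar\varphi=g_+\quad\text{for some } g\in\mathcal N^\perp. \tag{1.1}$$

Feasibility had to be assumed, and his proof of necessity required an interior point, which $\mathcal C$ does not have.

For conservative systems one might hope that both difficulties disappear. A controllable finite-dimensional system whose modes all oscillate remains controllable by nonnegative controls (Brammer [2]), since a pull can be replaced by a push half a period later. We examine this hope for the wave equation.

Let $\Omega\subset\mathbb R^n$ be bounded, connected and smooth, with diameter $D$. Let $\Gamma\subset\partial\Omega$ be open and put $\Sigma=(0,T)\times\Gamma$. Consider

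$$u_{tt}=\Delta u\ \text{ in }(0,T)\times\Omega,\qquad u=b(t)\varphi\,1_\Gamma\ \text{ on }(0,T)\times\partial\Omega. \tag{1.2}$$

The weight $b\in C^\infty(\mathbb R)$ is positive on $(0,T)$ and zero elsewhere; cf. [6]. Let $H^s_D$ be the Sobolev scale of the Dirichlet Laplacian and put $\mathcal X^s=H_D^s\times H_D^{s-1}$. The property at issue is

> $P(s,T)$: any two states in $\mathcal X^s$ are joined in time $T$ by some $\varphi\ge0$ in $L^2(\Sigma)$.

Suppose $n\geq2$, $\Gamma=\partial\Omega$, and $\Omega$ is *strictly convex*, meaning that all principal curvatures are positive. Our principal results are then:

- **(a)** For every $T$ there is $\sigma>0$ such that $P(\sigma,T)$ fails. In particular $P(0,T)$ never holds.
- **(b)** $P(s,T)$ holds for $s>1/2$ and $T>D$.
- **(c)** $P(1/2,T)$ fails for every $T$ if $n\equiv3\pmod4$, for $T<3D$ if $n\ge3$, and for $T<2D$ if $n=2$.
- **(d)** If $n=2$, then $P(1/4,T)$ holds for $T>2D$.

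Thus in $\mathbb R^3$ the constraint costs exactly half a derivative. In (a) and (c), the targets reachable even by nonnegative measures form a meagre set. Statement (a) also holds for generic smooth domains. Statement (b) holds, after a time independent of the data, whenever the unconstrained system is exactly controllable.

The closest earlier work is that of Pighin and Zuazua [10], which followed the study of the heat equation in [8]. Their Theorem 1.4 joins states lying on nonnegatively controlled trajectories with $\lfloor n/2\rfloor+1$ time derivatives, by a staircase construction whose duration depends on the data. We see here that some extra smoothness is unavoidable, but that neither the amount nor the time need grow with the dimension or the data, respectively.

The reduction of conic reachability to a one-sided inequality is known; see Pouchol, Trélat and Zhang [11]. Geometrical optics with reflections and caustics [3], [5] and Riesz products [13] are classical. What seems to be new is the combination of the last two in (a), and the sign property behind (d).

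## 2 EXAMPLE

We first fix notation. Let $(\mu_k^2,e_k)$ be the Dirichlet eigenpairs, with $e_k$ real and orthonormal. Adjoint solutions and their norms are

$$w=\operatorname{Re}\sum_k c_k\mu_k^{-1}e^{i\mu_kt}e_k,\qquad \|w\|_{-s}^2=\sum_k\mu_k^{-2s}|c_k|^2 .$$

Write $\mathcal W^{-s}$ for the resulting Hilbert space and $\mathcal F$ for the solutions with rapidly decreasing $c_k$. The *flux* of $w$ is its outward normal derivative $\chi=\partial_\nu w=\chi_+-\chi_-$, where $\chi_\pm\geq0$.

By Green's formula, $\varphi$ joins two given states exactly when

$$\int_\Sigma b\varphi\chi=\ell(w):=\big[\langle u,w_t\rangle-\langle u_t,w\rangle\big]_0^T\qquad(w\in\mathcal F). \tag{2.3}$$

This also defines the effect of a finite measure on $[0,T]\times\partial\Omega$ in place of $b\varphi$. For a fixed initial state in $\mathcal X^s$, the map from target to $\ell$ is an affine homeomorphism of $\mathcal X^s$ onto $(\mathcal W^{-s})^*$.

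One always has $\|\chi\|_{L^2(J\times\partial\Omega)}\le C_{|J|}\|w\|_0$ for bounded intervals $J$ [7]. Unconstrained exact controllability in all times exceeding $T_0$ is equivalent to

$$\|w\|_0\le C_{|J|}\|\chi\|_{L^2(J\times\Gamma)}\qquad(|J|>T_0). \tag{2.4}$$

For strictly convex $\Omega$ and $\Gamma=\partial\Omega$, this holds with $T_0=D$ [1]. We need the one-sided version

$$\|w\|_{-s}\le C\|b\chi_+\|_{L^2(\Sigma)}\qquad(w\in\mathcal F). \tag{2.5}$$

Now take the string $\Omega=(0,D)$, controlled at both ends. D'Alembert's formula gives $\chi(t+D,D-x)=-\chi(t,x)$ for $x=0,D$. Hence, for $|J|=D$,

$$\|w\|_0^2\asymp\|\chi\|^2_{L^2(J\times\partial\Omega)}=\|\chi_+\|^2_{L^2((J\cup(J+D))\times\partial\Omega)} .$$

So (2.5) holds with $s=0$ when $T>2D$. The next theorem then gives both feasibility and (1.1) for all data in $\mathcal X^0$.

**Theorem 2.1** *Suppose (2.5) holds for some $s\in[0,1]$. Then $P(s,T)$ holds. The nonnegative control of least norm is $\bar\varphi=(b\bar\chi)_+$, where $\bar\chi$ is the flux of some $\bar w\in\mathcal W^{-s}$ and $b\bar\chi$ is a measure on $\mathbb R\times\Gamma$.*

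PROOF: Put $E=\sup\{\ell(w):w\in\mathcal F,\ \|b\chi_+\|\le1\}$, which is finite by (2.5). By the Hahn–Banach theorem, the functional $b\chi\mapsto\ell(w)$ extends to some $\bar\varphi\in L^2(\Sigma)$ with $\langle\bar\varphi,f\rangle\le E\|f_+\|$ for all $f$. Thus $\bar\varphi\ge0$, $\|\bar\varphi\|\le E$, and (2.3) holds. Every nonnegative solution of (2.3) has norm at least $E$, so $\bar\varphi$ is optimal. We may suppose $E>0$.

Choose $w_k\in\mathcal F$ with $\|b\chi_{k,+}\|\le E$ and $\ell(w_k)\to E^2$. Since $\ell(w_k)\le\langle\bar\varphi,b\chi_{k,+}\rangle$, we have $b\chi_{k,+}\to\bar\varphi$ in $L^2$. By (2.5), a subsequence of $w_k$ converges weakly in $\mathcal W^{-s}$, say to $\bar w$. Then $b\bar\chi\le\bar\varphi$ as distributions. So $b\bar\chi$ is a measure and $(b\bar\chi)_+\le\bar\varphi$.

Let $\rho_\varepsilon\ge0$ be a mollifier in $t$, so that $\rho_\varepsilon*\bar w\in\mathcal F$. As $\bar\chi\in H^{-1}_{loc}(\mathbb R;L^2(\Gamma))$, Friedrichs' lemma gives $b(\rho_\varepsilon*\bar\chi)-\rho_\varepsilon*(b\bar\chi)\to0$ in $L^2$. Therefore

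$$E^2=\lim\ell(\rho_\varepsilon*\bar w)\le E\,\|(b\bar\chi)_+\|,$$

which forces $(b\bar\chi)_+=\bar\varphi$. □

## 3 ONE-SIDED ESTIMATES

From now on $n\ge2$. Sobolev norms of boundary functions are taken in $t$, with values in $L^2$.

Let $\Lambda=(1-\partial_t^2)^{1/2}$ and $\zeta\in C_c^\infty(\mathbb R)$. The operator $[\zeta,\Lambda^{-s}]\Lambda^{s+1}$ has order zero, with symbol rapidly decreasing in $t$. Applying it to the flux of $\Lambda^{-s-1}w$ gives $\|[\zeta,\Lambda^{-s}]\chi\|_{L^2}\le C\|w\|_{-s-1}$. The two $L^2$ flux estimates of Section 2, applied to $\Lambda^{-s}w$, now give

$$\|\zeta\chi\|_{H^{-s}}\le C\|w\|_{-s},\qquad \|w\|_{-s}\le C\|\zeta\chi1_\Gamma\|_{H^{-s}}+C\|w\|_{-s-1}. \tag{3.6}$$

The second inequality assumes (2.4) and that $\zeta=1$ on an interval longer than $T_0$.

Put $\mathcal R=\|b\chi_+\|+\|w\|_{-s-1}$ and let $0\le\zeta\in C_c^\infty(0,T)$. The numbers $\hat\zeta(\pm\mu_k)$ decrease rapidly, while $\|\partial_\nu e_k\|_\infty$ grows polynomially. Thus $|\int\zeta\chi\,dt|\le C\|w\|_{-s-1}$, and the identity $|\chi|=2\chi_+-\chi$ gives

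$$\Big\|\int\zeta|\chi|\,dt\Big\|_{L^2(\Gamma)}\le C\mathcal R. \tag{3.7}$$

**Theorem 3.1** *Assume (2.4). There is $T_1$ such that (2.5) holds for all $s>1/2$ and $T>T_1$. If $\Omega$ is strictly convex and $\Gamma=\partial\Omega$, one may take $T_1=D$.*

PROOF: Since $L^1(\mathbb R)\subset H^{-s}(\mathbb R)$, estimates (3.6) and (3.7) give, for $T>T_0$,

$$\|w\|_{-s}\le C\|b\chi_+\|+C\|w\|_{-s-1}. \tag{3.8}$$

The last term can be dropped provided that, for some $T'<T$,

$$w\in\mathcal F,\quad \chi\le0\text{ on }(0,T')\times\Gamma\quad\Longrightarrow\quad w=0. \tag{3.9}$$

[*Proof*: Otherwise there are $w_k$ with $\|w_k\|_{-s}=1$ and $b\chi_{k,+}\to0$. By (3.8) and compactness, a subsequence has a nonzero weak limit. Mollifying this limit in $t$ and translating contradicts (3.9).]

Suppose (3.9) failed for every $T'$. Normalize the counterexamples in $\mathcal W^{-1}$ and argue in the same way. This gives a nonzero $w\in\mathcal F$ with $\chi\le0$ on $(0,\infty)\times\Gamma$. But $\chi(\cdot,x)$ is almost periodic with mean zero, so it vanishes for $x\in\Gamma$, contrary to (2.4).

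In the convex case we verify (3.9) for every $T'>D$. Fix $(t,x)\in(0,T')\times\partial\Omega$. For unit vectors $\omega$, put $a(\omega)=\max_{y\in\bar\Omega}(x-y)\cdot\omega$. Then $a(-\nu(x))=0$ and $a(\omega)+a(-\omega)\le D$. The open sets $\{a(\omega)<t\}$ and $\{a(-\omega)<T'-t\}$ are therefore nonempty and cover the sphere, so they intersect.

For $\omega$ in the intersection, take a thin nonnegative plane wave $u$ with direction $\omega$, positive at $(t,x)$. It vanishes on $\bar\Omega$ near the times $0$ and $T'$. Green's formula gives $\int_0^{T'}\!\int_{\partial\Omega} u\chi=0$, whence $\chi(t,x)=0$. Now apply (2.4). □

In the plane, part of the sign reversal seen for the string survives.

**Theorem 3.2** *Let $\Omega\subset\mathbb R^2$ be strictly convex, $\Gamma=\partial\Omega$ and $T>2D$. Then (2.5) holds with $s=1/4$.*

PROOF: For $x,y\in\partial\Omega$ put $r=|x-y|$ and $\kappa(x,y)=\nu(x)\cdot(x-y)/(\pi r^2)$. The function $\kappa$ is smooth and strictly positive.

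Let $z=\pm i\mu_k$ and $\chi_k=\partial_\nu e_k$, and let $K_0,K_1$ be the modified Bessel functions. The extension of $e_k$ by zero is the single layer potential of $\chi_k$ with kernel $K_0(zr)/2\pi$. The jump relation for its normal derivative, multiplied by $2z^{-1/2}$, reads

$$z^{-1/2}\chi_k(x)+\int_{\partial\Omega}\kappa(x,y)\,rz^{1/2}K_1(zr)\,\chi_k(y)\,dy=0. \tag{3.10}$$

Both coefficients here are Laplace transforms of *positive* measures. The first is the transform of $(\pi v)^{-1/2}dv$. For the second, recall that

$$K_1(z)=e^{-z}\int_0^\infty e^{-zv}v^{-1/2}g(v)\,dv,\qquad g(v)=\frac{1+v}{\sqrt{2+v}} .$$

Convolving with $(\pi v)^{-1/2}$ and differentiating, we get $z^{1/2}K_1(z)=e^{-z}\int e^{-zv}dG(v)$, where $G=0$ for $v<0$ and

$$G(v)=\frac1{\sqrt\pi}\int_0^1\frac{g(\theta v)\,d\theta}{\sqrt{\theta(1-\theta)}}\qquad(v\ge0).$$

Since $g$ is positive and increasing, $dG\ge0$. Also $G(v)\le C(1+v)^{1/2}$, and $|G^{(j)}(v)|\le C_jv^{1/2-j}$ for $j\ge1$.

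By scaling, $rz^{1/2}K_1(zr)$ is the transform of a positive measure $m_r$ on $[r,\infty)$. Its mass on any bounded interval is bounded uniformly in $r\le D$. For $v>r$, the $j$th derivative of its density is $O((v-r)^{-1/2-j})$.

Fix $\varepsilon>0$ with $T>2D+4\varepsilon$. Take a smooth $\vartheta\geq0$ equal to $1$ for $v\le D+\varepsilon/2$ and to $0$ for $v\ge D+\varepsilon$. Define the positive operators

$$\begin{aligned}
\mathbf If(t,x)&=\int_0^\infty\vartheta(v)(\pi v)^{-1/2}f(t-v,x)\,dv,\\
\mathbf Lf(t,x)&=\mathbf If(t,x)+\iint\kappa(x,y)\vartheta(v)f(t-v,y)\,m_r(dv)\,dy .
\end{aligned}$$

By integration by parts, the discarded tails have transforms $O(|\tau|^{-\infty})$ at $z=i\tau$, uniformly in $r$. Hence (3.10) gives

$$\|\mathbf L\chi\|_\infty\le C\|w\|_{-5/4}\le C\mathcal R. \tag{3.11}$$

Next, $\mathbf L$ is bounded from $L^2$ to $H^{1/4}$.

[*Proof*: Its Fourier multiplier is bounded, so it suffices to estimate the integral operator in (3.10) on $L^2(\partial\Omega)$ for $z=\pm i\tau$, $\tau\ge2$. The kernel is $O(\tau^{-1/2}+r^{1/2})$. By Schur's test, the part with $r\lesssim\tau^{-1/3}$ has norm $O(\tau^{-1/2})$.

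Where $r\sim\rho\ge\tau^{-1/3}$, the kernel is $\rho^{1/2}e^{\mp i\tau r}$ times an amplitude smooth on scale $\rho$. In arclength coordinates $p,p'$ we have $|\partial_p\partial_{p'}r|=\pi^2\kappa(x,y)\kappa(y,x)r\asymp\rho$. Near the diagonal, $r=|p-p'|-|p-p'|^3k(p,p')$ with $k$ smooth, and the first term contributes only unimodular factors in $p$ and in $p'$. Rescaling arcs of length $\rho$ therefore gives uniformly nondegenerate oscillatory integral operators with parameter $\tau\rho^3$. The standard $L^2$ bound for these gives norm $O(\rho^{3/2}(\tau\rho^3)^{-1/2})=O(\tau^{-1/2})$. The sum over dyadic $\rho$ is $O(\tau^{-1/2}\log\tau)$.]

Take $0\le\zeta\le1$ supported in $(D+2\varepsilon,T-\varepsilon)$ and equal to $1$ on an interval longer than $D$. Put $h=\zeta\chi_-$ and $f=\chi_+1_{(\varepsilon,T-\varepsilon)}$. On the support of $\zeta$, positivity gives

$$\mathbf Ih\le\mathbf L\chi_-=\mathbf Lf-\mathbf L\chi .$$

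The kernel of $\Lambda^{-1/2}$ is at most $C|t-t'|^{-1/2}$, and $h\ge0$. We bound the contribution of $|t-t'|>D$ by (3.7), and then use (3.11) and (3.7) again:

$$\|h\|_{H^{-1/4}}^2\le C\langle\mathbf Ih,h\rangle+C\mathcal R^2\le C\mathcal R\|h\|_{H^{-1/4}}+C\mathcal R^2 .$$

Thus $\|\zeta\chi\|_{H^{-1/4}}\le C\mathcal R$. By (3.6) we obtain (3.8) with $s=1/4$, and (3.9) removes its last term. □

## 4 GEOMETRIC ANALYSIS

Call a sequence $w_M\in\mathcal F$ an *$s$-obstruction on $[0,T]$* if:

- its fluxes are uniformly bounded below on $[0,T]\times\partial\Omega$;
- each coefficient $c_k$ stays bounded as $M\to\infty$;
- $\|w_M\|_{-s}\to\infty$.

If one exists, the functionals in $(\mathcal W^{-s})^*$ produced by nonnegative measures form a meagre set.

[*Proof*: Each lies in one of the closed sets $\{\ell:\ell(w_M)\ge-j\ \forall M\}$. If such a set had interior, it would contain a ball of radius $r>0$ about some $\ell_0$ involving only finitely many $c_k$. Then $r\|w_M\|_{-s}\le j+\ell_0(w_M)$ would be bounded.]

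We build obstructions along a billiard path $\gamma:[0,T]\to\bar\Omega$. It has unit speed, has endpoints in $\Omega$, and meets $\partial\Omega$ only transversally, at $x_1,\dots,x_N$ and at times $t_1<\dots<t_N$, with $N\geq1$.

Put $d=n-1$. Let $y\in\mathbb R^d$ be coordinates on the hyperplane normal to $\gamma$ at $\gamma(0)$. A nearby ray is given by $(y,p)$, where $p$ is the component of its direction in that hyperplane. To first order, its $j$th reflection point is displaced by $A_jy+B_jp$.

Let $V_j$ be the kernel of this map, a Lagrangian subspace. The points $x_j$ and $x_k$ are *conjugate* if $V_j\cap V_k\ne0$, and *totally conjugate* if $V_j=V_k$.

For a symmetric matrix $S$ and small $\delta\in\mathbb R^d$, consider the pencil of rays $(y,Sy+\delta)$, leaving at the times $\frac12y\cdot Sy+\delta\cdot y$. Call $S$ *regular* if each reflection point, and the direction on each segment, is a local diffeomorphism of $y$ at $y=\delta=0$. Almost every $S$ is regular.

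For regular $S$, let $y_j(x,\delta)$ label the ray whose $j$th reflection is at $x$, and let $\phi_j(x,\delta)$ be its arrival time. The first variation of length gives

$$\partial_\delta\phi_j=y_j. \tag{4.12}$$

We need the following form of geometrical optics; cf. [3], [5].

**Lemma 4.1** *Let $S$ be regular, and prescribe neighborhoods of the points $(t_j,x_j)$. For $\lambda\ge1$ and small $\delta$ there are $w_{\lambda,\delta}\in\mathcal F+i\mathcal F$ whose flux is, uniformly on $[0,T]\times\partial\Omega$ and in $\delta$,*

$$\sum_{j=1}^N e^{i\theta_j}\Big(a_j+\frac{a_j'}{i\lambda}\Big)e^{i\lambda(t-\phi_j(x,\delta))}+O(\lambda^{-2}). \tag{4.13}$$

*Here $a_j\ge0$ and $a_j'$ are real smooth functions of $(t,x,\delta)$, supported in the prescribed neighborhoods, and $a_j(t_j,x_j,0)>0$. The phases satisfy*

$$\theta_1=0,\qquad\theta_{j+1}=\theta_j+\pi+k_j\pi/2, \tag{4.14}$$

*where $k_j$ counts the focal points of the pencil between $x_j$ and $x_{j+1}$, with multiplicity. Each fixed Fourier coefficient of the Cauchy data is $O(\lambda^{-2})$.*

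PROOF: On segment $j$, for $0\le j\le N$, label the rays by their direction $\omega$. Write the arrival time along a ray as $x\cdot\omega-h_j(\omega,\delta)$. Since fronts are normal to rays, the ray consists of the points $x$ for which this expression is stationary in $\omega$. Put

$$u_j=e^{i\beta_j}\frac{\lambda^{d/2}}{i\lambda}\int_{S^d} e^{i\lambda\tau}f_j(\omega,\tau)\,d\omega,\qquad\tau=t-x\cdot\omega+h_j(\omega,\delta).$$

Here $\beta_j$ is a constant, and $f_j$ is a polynomial in $(i\lambda)^{-1}$ with real coefficients supported near the central direction and $\tau=0$.

This $u_j$ is an exact free wave, and is $O(\lambda^{-\infty})$ outside a small packet moving along the line of the segment. By transversality we may cut it off in $t$ while the packet is just outside $\bar\Omega$. The resulting error in $\Omega$ is $O(\lambda^{-\infty})$.

Near the reflection points the stationary point is nondegenerate. Stationary phase expresses $i\lambda u_j$ as the oscillating exponential, times a constant phase, times a real series in $(i\lambda)^{-1}$. The $k$th coefficient is a positive multiple of the $k$th coefficient of $f_j$, plus terms involving earlier ones. The signature of the Hessian increases by $2$ at each focal point, so the constant phase increases by $\pi/2$.

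The map $(t,x)\mapsto(\omega,\tau)$ is a local diffeomorphism from $\mathbb R\times\partial\Omega$. Start with $f_0\ge0$ of small support, positive at the center. We can then solve successively for $\beta_j$ and the coefficients of $f_j$ so that $u_{j-1}+u_j$ vanishes on the boundary near $(t_j,x_j)$ to any prescribed order in $\lambda^{-1}$. The leading amplitude changes sign at each reflection, while the two leading normal derivatives add. This gives (4.13) and (4.14) for $\sum u_j$, with a suitable $\beta_0$.

Let $w_{\lambda,\delta}$ be the exact solution whose Cauchy data are those of $u_0$, cut off inside $\Omega$. By the energy estimates of higher order, it differs from $\sum u_j$ by $O(\lambda^{-2})$ in $C^1$ if the order of matching is high enough. The last assertion follows by integrating by parts in $x$. □

If all the $\theta_j$ vanish modulo $2\pi$, a positive spike stays positive at every reflection. In the plane this is impossible for $N\ge2$, since $k_j\in\{0,1\}$. We correct the phases by tilting each frequency $\lambda$ through an angle of order $\lambda^{-1/2}$. This requires the hypothesis

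> (R) There are arbitrarily long transversal billiard paths on which no two reflection points are totally conjugate.

**Theorem 4.2** *Assume (R). For every $T$ there are $\sigma>0$ and a $\sigma$-obstruction on $[0,T]$.*

PROOF: Enlarging $T$, take a path as in (R). Only finitely many points of its first segment are conjugate to some $x_j$. So, after moving $\gamma(0)$ slightly, every $B_j$ is invertible. The matrices $S_j=B_j^{-1}A_j$ are then symmetric and distinct.

The functions $S\mapsto(S+S_j)^{-1}$ are linearly independent.

[*Proof*: Fix $k$ and a unit vector $v$ with $v\cdot(S_j-S_k)v\ne0$ for all $j\ne k$. Take $S=-S_k+\rho(I-vv^{\mathsf T})$ with $\rho$ large. Then $S+S_k$ is singular and all the other $S+S_j$ are invertible. Near this $S$, only the $k$th function is unbounded.]

Hence, for almost every pair $(S,e)$ with $e\in\mathbb R^d$, the matrix $S$ is regular and the numbers $e\cdot(S+S_j)^{-1}e$ are rationally independent. Fix such a pair and put

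$$g_j(x)=\tfrac12\,e\cdot\partial_\delta^2\phi_j(x,0)\,e.$$

By (4.12), $g_j(x_j)=-\frac12e\cdot(S+S_j)^{-1}e$. Kronecker's theorem lets us rescale $e$ so that

$$\big|e^{i(\theta_j-g_j(x))}-1\big|<1/20 \tag{4.15}$$

at $x=x_j$, for all $j$. Apply Lemma 4.1 with disjoint neighborhoods on which (4.15) persists.

On the $j$th neighborhood put $v=t-\phi_j(x,0)$ and $z=e\cdot y_j(x,0)$, and write $a_j$ for $a_j(t,x,0)$. If $|\eta|\le2\sqrt\lambda$, Taylor's formula in $\delta$ shows that $w_{\lambda,\eta e/\lambda}$ has flux

$$\sum_j a_j\exp i\big[\lambda v-\eta z+\theta_j-g_j(x)\eta^2/\lambda\big]+O(\lambda^{-1/2}). \tag{4.16}$$

Let $q$ be a large integer, and put $\alpha=9/10$ and $\beta=8/10$. Define

$$\psi_m=q^mv-q^{m/2}z,\qquad R_0=1,\qquad R_m=\prod_{k=1}^m(\alpha+\beta\cos\psi_k)>0 .$$

This Riesz product has $\alpha<1$, which leaves room for errors, while its mean square still grows because $\alpha^2+\beta^2/2=1.13$.

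Expand $R_{m-1}=\sum c_{\lambda'}e^{i(\lambda'v-\eta'z)}$. Each $\lambda'$ determines its $\eta'$, and

$$|\lambda'|\le2q^{m-1},\quad|\eta'|\le2q^{(m-1)/2},\quad\sum|c_{\lambda'}|=1.7^{m-1},\quad\sum|c_{\lambda'}|^2=1.13^{m-1}.$$

With $\lambda=q^m+\lambda'$ and $\eta=q^{m/2}+\eta'$, set

$$W_m=\beta\operatorname{Re}\sum c_{\lambda'}\,w_{\lambda,\eta e/\lambda},\qquad w_M=W_1+\dots+W_M .$$

By (4.16), the flux of $W_m$ is

$$\sum_ja_j\,\beta\operatorname{Re}\big(e^{i\psi_m}\tilde R_{m-1,j}\big)+O(1.7^mq^{-m/2}), \tag{4.17}$$

where

$$\tilde R_{m-1,j}=\sum c_{\lambda'}H_j\Big(\frac{\lambda'}{q^m},\frac{\eta'}{q^{m/2}}\Big)e^{i(\lambda'v-\eta'z)},\qquad H_j(\xi,\xi')=\exp i\Big[\theta_j-g_j(x)\frac{(1+\xi')^2}{1+\xi}\Big].$$

We compare $\tilde R_{m-1,j}$ with $R_{m-1}$ pointwise. Each derivative of $\alpha+\beta\cos\psi$ is at most $8$ times the function itself in modulus. Leibniz' rule therefore gives

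$$|\partial_v^k\partial_z^lR_{m-1}|\le(16q^{m-1})^k(16q^{(m-1)/2})^l\,R_{m-1}.$$

The function $H_j$ is holomorphic and bounded for $|\xi|,|\xi'|\le1/2$, uniformly in $x$. Its Taylor coefficients are thus at most $C2^{k+l}$, with $C$ independent of $q$ and $m$. Expanding $H_j$ and using (4.15), we obtain for large $q$

$$|\tilde R_{m-1,j}-R_{m-1}|\le\Big[\frac1{20}+C\sum_{k+l\ge1}\Big(\frac{32}q\Big)^k\Big(\frac{32}{\sqrt q}\Big)^l\Big]R_{m-1}\le\frac{R_{m-1}}{10}.$$

Consequently

$$\beta\operatorname{Re}\big(e^{i\psi_m}\tilde R_{m-1,j}\big)\ge\big(\beta\cos\psi_m-\tfrac1{10}\big)R_{m-1}=R_m-R_{m-1}.$$

These lower bounds sum to $R_M-1\ge-1$, and the errors in (4.17) are summable. So the fluxes of $w_M$ are uniformly bounded below. Each coefficient $c_k$ of $w_M$ is bounded by $C_k\sum_m1.7^mq^{-2m}$.

Near $(t_1,x_1)$, the flux of $w_M$ is $a_1P_M+O(1)$, where $P_M(\cdot,x)$ is a trigonometric polynomial of period $2\pi/q$. The frequencies $\lambda$ are all distinct, and the corresponding coefficients have modulus $\beta|c_{\lambda'}|/2$. For large $q$, the amplitude $a_1$ is bounded away from zero over two full periods, for $x$ near $x_1$. The local $H^{-\sigma}$ norm there controls the periodic one. By the first estimate in (3.6),

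$$1+\|w_M\|_{-\sigma}^2\ge c\,q^{-2\sigma M}\,1.13^M .$$

This tends to infinity if $q^{2\sigma}<1.13$. □

**Theorem 4.3** *Every smooth convex $\Omega$ satisfies (R). It has a $\frac12$-obstruction on $[0,T]$ in each of the following cases: $n\equiv3\pmod4$; $n\ge3$ and $T<3D$; $n=2$ and $T<2D$.*

PROOF: Let $\gamma$ run back and forth along a diameter. We use the familiar argument that a maximizing orbit has no conjugate points.

Let $\Pi_j$ be the second fundamental form at $x_j$, and $u_j\in\mathbb R^d$ a transverse displacement there. Maximality of the diameter gives

$$D(u_j\cdot\Pi_ju_j+u_{j+1}\cdot\Pi_{j+1}u_{j+1})\ge|u_j-u_{j+1}|^2.$$

Put $G_j=2D\Pi_j-2I$. On summing, we find that the form $\sum_j(u_j\cdot G_ju_j+2u_j\cdot u_{j+1})$ is nonnegative on finitely supported sequences. Its Euler equation is the linearized law of reflection,

$$u_{j+1}+G_ju_j+u_{j-1}=0. \tag{4.18}$$

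A finitely supported null vector of the form solves (4.18) and so vanishes. Thus the form is positive definite. If a solution of (4.18) vanishes at two indices, its restriction to the indices between them is a null vector. Hence no two reflection points are conjugate, and (R) holds.

In each of the three cases we now find a regular pencil with all $\theta_j\in2\pi\mathbb Z$.

Suppose $n\equiv3\pmod4$. Take the matrix solution of (4.18) with $U_0=0$ and $U_1=I$. Then $U_{j+1}=-Q_jU_j$, where $Q_1=G_1$ and $Q_j=G_j-Q_{j-1}^{-1}$. These are the block pivots of a positive definite matrix, so $Q_j>0$. Along the $j$th chord the displacement is $[(1-\tau)I-\tau Q_j]U_j$, for $0\le\tau\le1$. So the pencil is regular and $k_j=d\equiv2\pmod4$, as (4.14) requires.

Suppose $n\ge3$ and $T<3D$. We can arrange that $N=2$. Every symmetric $Q$ defines a Lagrangian subspace $\{u_2=-Qu_1\}$. A generic $Q$ with exactly two positive eigenvalues gives a regular pencil with $k_1=2$.

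If $T<2D$, we can arrange that $N=1$, and any regular pencil will do.

Now take $w_M=\operatorname{Re}\sum_{k=1}^M(1-k/M)\,w_{qk,0}$ with $q$ large. By (4.13), its flux is

$$\sum_j\sum_{k=1}^M\Big(1-\frac kM\Big)\Big(a_j\cos kqv+a_j'\frac{\sin kqv}{kq}\Big)+O(1).$$

The cosine sum is at least $-1/2$, by positivity of the Fejér kernel. The sine sum is uniformly bounded. The coefficients $c_k$ stay bounded by Lemma 4.1. Finally, as in the previous proof,

$$1+\|w_M\|_{-1/2}^2\ge c\sum_{k\le M/2}\frac1k\to\infty .\qquad\square$$

## 5 DISCUSSION

We collect the consequences for the control problem.

**Theorem 5.1** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be smooth and strictly convex, and let $\Gamma=\partial\Omega$. Then:*

*(i) Statements (a)–(d) of the Introduction hold. The states that nonnegative measures can reach from rest, in any time whatever, form a meagre subset of $\mathcal X^0$.*

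*(ii) In cases (b) and (d), the minimum-energy control is $(b\bar\chi)_+$ for an adjoint flux $\bar\chi$ such that $b\bar\chi$ is a measure.*

*(iii) For each $T>D$ there are feasible data in $\mathcal X^0$ for which (1.1) fails.*

PROOF: Statements (b), (d) and (ii) follow from Theorems 2.1, 3.1 and 3.2; for $s>1$ use $\mathcal X^s\subset\mathcal X^1$. Statements (a) and (c) follow from Theorems 4.2 and 4.3. A $\sigma$-obstruction is also a $0$-obstruction, and the sets reachable from rest increase with $T$. Taking the union over integer $T$ completes (i).

For (iii) we use a category argument in the manner of Phelps [9]. Let $\mathcal K\subset(\mathcal W^0)^*$ consist of the functionals produced by controls $\varphi\ge0$ with $\|\varphi\|\le1$. This set is closed and convex, and its gauge is the least norm of a control. The cone it generates is dense by (b) and meagre by (i).

For $0<t<1$, the set $t\mathcal K$ is nowhere dense in $\mathcal K$. Otherwise there is an open ball $B$ with $\emptyset\ne\mathcal K\cap B\subset t\mathcal K$. The gauge is continuous on segments in the cone and takes no value in $(t,1]$ on $B$. So the cone meets $B$ only within $t\mathcal K$. Density then gives $B\subset t\mathcal K$, contrary to meagreness.

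Let $\mathcal K_j$ consist of those $\ell\in\mathcal K$ for which some $w$ with $\|w\|_0\le j$ satisfies $\ell(w)=1\ge\ell'(w)$ for all $\ell'\in\mathcal K$. This set is closed, by weak compactness. It is nowhere dense in $\mathcal K$, since it misses every $t\mathcal K$ with $t<1$.

By Baire's theorem, some $\ell$ of gauge $1$ lies in no $\mathcal K_j$. By (2.4), $\mathcal N^\perp=\{b\chi:w\in\mathcal W^0\}$. If (1.1) held for this $\ell$, the corresponding $w$ would place it in some $\mathcal K_j$. □

We next consider the role of the geometric hypotheses.

EXAMPLE (*i*): Condition (R), and hence (a), holds for a residual set of smooth domains. Transversal paths of any length exist [4, Ch. 6], and the absence of conjugate reflection points on one of them is an open condition. For density, deform $\partial\Omega$ near the $x_j$, keeping these points and their tangent planes but adding $\varepsilon I$ to each second fundamental form. Two reflection points are conjugate exactly when the Hessian of length in the intermediate points is singular. The deformation changes that Hessian by $\varepsilon$ times a definite matrix, so only finitely many $\varepsilon$ must be avoided.

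EXAMPLE (*ii*): The condition $s>1/2$ in the general part of Theorem 3.1 is sharp in every dimension $n\geq2$. Take $\Omega=\{1<|x|<2\}$ and let $\Gamma$ be the outer sphere. Then (2.4) holds by the multiplier method [7]. The radial pencil has no focal points, so (4.14) gives the same phase at all its reflections on $\Gamma$. The Fejér sums in Theorem 4.3 then have flux bounded below on $\Gamma$. Hence $P(1/2,T)$ fails for every $T$.

EXAMPLE (*iii*): Perfect focusing can restore the behavior of the string. On the unit hemisphere in $\mathbb R^3$, successive reflection points are totally conjugate. The equation $u_{tt}=\Delta u-u/4$ has half-integer frequencies there, so $\chi(t+2\pi)=-\chi(t)$. Any $L^2$ boundary control on $(0,4\pi)$ thus has the same effect as a nonnegative one, obtained by shifting its negative part by $\pm2\pi$ and reversing the sign.

For strictly convex domains controlled on the whole boundary, we have found the exact threshold only in the cases listed in (c). For $n=2$ and $T>2D$ it lies in $(0,1/4]$. In the remaining cases with $T>D$ it lies in $(0,1/2]$. The $\sigma$ of Theorem 4.2 depends on $T$ through Kronecker's theorem, and we do not know whether the threshold can tend to zero as $T\to\infty$. Nor do we know whether any smooth Euclidean domain violates (R).
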